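\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\C}{\mathrm{C}\mskip 0.4mu}
\newcommand{\I}{\mathrm{I}\mskip 0.4mu}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Result}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{Finding the Core of a Dense Cluster by Coloring Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Romashchenko proved that every set of at least $2^{m-d}$ strings with pairwise information distances at most $m$ has a core: a string $z$ such that $\C(z\cnd x)\le O(d+\log m)$ and $\C(x\cnd z)\le m+O(d+\log m)$ for all $x$ in the set. We give a simpler proof. We color pairs of strings greedily, and the core is the most frequent color among the pairs from the given set.
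\end{abstract}

\section{Introduction}

The \emph{information distance} of Bennett et al.~\cite{bennett} measures how many bits are needed to convert each of two strings into the other. Its computable approximations are widely used to group similar data, see \cite{cilibrasi}. One way for many strings to be close to each other is to contain one and the same piece of information. By the work of G\'acs and K\"orner \cite{gacs-korner}, however, mutual information cannot in general be written down as a separate string. So it is not clear that this way is the only one.

Romashchenko showed that it is the only one for \emph{dense} clusters, where the logarithm of the cardinality is close to the diameter. The result appeared as a tool in his study of the mutual information of three strings \cite{rom-ccc,rom-ppi}, and a variant was used in \cite{muchnik-rom}. It is the main theorem of \cite{rom-clusters}, which contains the simplest proof that we know of. That proof selects a family of referential clusters whose pairwise intersections lie below a suitable threshold. It bounds the multiplicity of this family by an inclusion--exclusion argument, and so obtains a core for each referential cluster. Two more lemmas, on counting paths and on merging, then transfer a core from a referential cluster to the given one.

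In this paper we prove the same theorem by working with \emph{pairs} of strings. We go through all clusters, and whenever at least half of the pairs in a cluster are still blank, we paint these pairs with a new color. The core of a cluster is the most frequent color among its pairs. Different colors occupy disjoint sets of pairs, so we need no intersection threshold and no inclusion--exclusion. All pairs of a cluster lie in the ball around each of its elements, so the core suits all elements at once and we need no merging.

From \cite{rom-clusters} we keep the plan of enumerating clusters greedily and using a serial number as the core, and the observation that all clusters through a point lie in one ball. The new ingredients are the coloring of pairs and the choice of the most frequent color.

\paragraph{Notation and standard facts.}
We write $\C(x\cnd y)$ for plain conditional Kolmogorov complexity, $\I(x:y)=\C(y)-\C(y\cnd x)$ and $\I(x:y\cnd z)=\C(y\cnd z)-\C(y\cnd x,z)$ for mutual information, and $\#S$ for cardinality. Natural numbers and tuples are identified with strings. The parameters $m$ and $d$ are nonnegative integers (rounding costs only $O(1)$), and $O(\log n)$ stands for $O(\log(n+2))$. Hidden constants depend only on the optimal programming language and the encodings.

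The main proof uses only the definition of complexity and its immediate consequences, see \cite{suv}. For each $x$, fewer than $2^{m+1}$ strings $y$ satisfy $\C(y\cnd x)\le m$. This relation between $y$, $x$, and $m$ is enumerable. A number $m$ can be removed from the condition at the cost of $O(\log m)$ bits.

\section{Dense clusters and their cores}\label{s:main}

Let $\dist(x,y)=\max\{\C(x\cnd y),\C(y\cnd x)\}$. We use the terminology of \cite{rom-clusters}, where the first definition is attributed to A.~Shen.

\begin{definition}
An \emph{$(m,\ell)$-cluster} is a set of at least $2^{\ell}$ strings in which any two distinct strings are at distance at most $m$.
\end{definition}

\begin{definition}
The strings $x$ that satisfy both $\C(z\cnd x)\le d$ and $\C(x\cnd z)\le m+d$ form the \emph{$(m,d)$-daisy} with \emph{core} $z$.
\end{definition}

Two elements of a daisy are at distance at most $m+O(d+\log m)$, since we can pass from one to the other through the core. The theorem provides a converse.

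\begin{theorem*}[informal version]
A dense cluster is contained in a daisy of almost the same diameter.
\end{theorem*}

\begin{theorem}[Romashchenko \cite{rom-clusters}; the formal version]\label{th:main}
Suppose that $\#S\ge 2^{m-d}$ and that $\C(x\cnd x')\le m$ for all distinct $x,x'\in S$. Then there is a string $z$ such that every $x\in S$ satisfies
\[
\C(z\cnd x)\le O(d+\log m)\quad\text{and}\quad \C(x\cnd z)\le m+O(d+\log m).
\]
\end{theorem}

\begin{proof}
Put $N=2^{m+1}$ and $\eps=2^{-d-1}$, so that $\eps N=2^{m-d}$. The ball
\[
B(x)=\{x\}\cup\{y:\dist(x,y)\le m\}
\]
has at most $N$ elements, and $y\in B(x)$ if and only if $x\in B(y)$. In this proof a \emph{cluster} means an $(m,m-d)$-cluster; the set $S$ is one of them. A cluster lies in the ball around each of its elements, so its size is between $\eps N$ and $N$. Given $m$ and $d$, we can enumerate all clusters.

\medskip\noindent\emph{The coloring.}
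Initially all ordered pairs of strings are blank. When a cluster $T$ appears in the enumeration, we apply the following rule.
\begin{quote}
If at least half of the pairs in $T\times T$ are blank, paint all these blank pairs with a new color. Otherwise do nothing.
\end{quote}
The colors are $1,2,3,\ldots$, and $T_i$ denotes the cluster for which color $i$ was introduced. No pair is ever repainted. Color $i$ occupies between $\eps^2N^2/2$ and $N^2$ pairs, all of them in $T_i\times T_i$. Once $S$ has been processed, at least half of $S\times S$ is painted. Let $z$ be a most frequent color in $S\times S$ at that moment.

\begin{lemma*}[The most frequent color is frequent]
Color $z$ occupies at least $\delta N^2$ pairs of $S\times S$, where $\delta=\eps^6/16=2^{-6d-10}$.
\end{lemma*}

\begin{proof}[Proof of the lemma]
If $y\in T_i$, then all pairs of color $i$ lie in $B(y)\times B(y)$. This square has at most $N^2$ pairs, so each string $y$ belongs to at most $2/\eps^2$ of the sets $T_i$.

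Let $n_i$ be the number of pairs of color $i$ in $S\times S$ at the moment when $z$ is chosen. We have $n_i\le n_z$ and $n_i\le(\#(S\cap T_i))^2$, whence $n_i\le\sqrt{n_z}\cdot\#(S\cap T_i)$. Summing over $i$, we get
\[
\frac{(\#S)^2}{2}\;\le\;\sum_i n_i\;\le\;\sqrt{n_z}\,\sum_i\#(S\cap T_i)\;\le\;\sqrt{n_z}\cdot\frac{2}{\eps^2}\cdot\#S .
\]
Thus $\sqrt{n_z}\ge\eps^2\,\#S/4\ge\eps^3N/4$.
\end{proof}

\noindent\emph{The color $z$ is a core.}
Say that a string $x$ \emph{sees} color $i$ if at least $\delta N^2$ pairs of $B(x)\times B(x)$ eventually get this color. This relation is enumerable given $m$ and $d$. By the lemma, every $x\in S$ sees $z$, because $S\subseteq B(x)$. Moreover:
\begin{itemize}
\item[(a)] A string $x$ sees at most $1/\delta$ colors, since $B(x)\times B(x)$ has at most $N^2$ pairs.
\item[(b)] A color is seen by at most $N^2\cdot N/(\delta N^2)=N/\delta$ strings. Indeed, it has at most $N^2$ pairs, and a pair $(y,y')$ lies in $B(x)\times B(x)$ for at most $N$ strings $x$, as these belong to $B(y)$.
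\end{itemize}
Let $x\in S$. We describe $z$ by its position in the enumeration of the colors seen by $x$, written with exactly $6d+10$ bits. We describe $x$ by its position in the enumeration of the strings that see $z$, written with exactly $m+6d+11$ bits. If $m$ is known, the length of either description determines $d$. Therefore
\begin{equation}\label{eq:sharp}
\C(z\cnd x,m)\le 6d+O(1)\quad\text{and}\quad \C(x\cnd z,m)\le m+6d+O(1).
\end{equation}
Removing $m$ from the conditions costs $O(\log m)$ bits and gives the theorem.
\end{proof}

\section{Cores and the mutual information of a triple}

In \cite{rom-clusters} the lemma on counting paths is used once more, in an application to triples, to show that the core is simple given certain strings outside the cluster. The coloring gives this directly.

\begin{remark*}[The core seen from outside]
Let $S$ and $z$ be as in the proof above. Suppose that a string $u$ and an integer $r\ge0$ satisfy $\C(y\cnd u)\le m+r$ for all $y\in S$. Then
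\begin{equation}\label{eq:outside}
\C(z\cnd u)\le O(d+r+\log m).
\end{equation}
Indeed, the set $A=\{y:\C(y\cnd u)\le m+r\}$ contains $S$ and has at most $2^rN$ elements. At most $4^r/\delta$ colors occupy $\delta N^2$ or more pairs of $A\times A$, and $z$ is one of them. These colors can be enumerated given $u,m,d,r$.
\end{remark*}

\begin{theorem}[Romashchenko \cite{rom-ccc,rom-ppi,rom-clusters}]\label{th:triple}
For strings $a,b,c$ let
\[
\Delta=\max\{0,\ \I(a:b\cnd c),\ \I(a:c\cnd b),\ \I(b:c\cnd a)\}+\log(\C(a,b,c)+2).
\]
There is a string $w$ such that $\C(w\cnd a)$, $\C(w\cnd b)$, and $\C(w\cnd c)$ are all $O(\Delta)$, and $\C(w)=\I(a:b:c)+O(\Delta)$. Here
\[
\I(a:b:c)=\C(a)+\C(b)+\C(c)-\C(a,b)-\C(a,c)-\C(b,c)+\C(a,b,c).
\]
\end{theorem}

\begin{proof}
We quote the construction of the cluster from \cite[Section~3]{rom-clusters}; we have not simplified that part. Let $k=\C(c\cnd a,b)$. Let $S$ consist of all $c'$ such that replacing $c$ by $c'$ changes the complexity of each subtuple of $(a,b,c)$ by at most $D\log(\C(a,b,c)+2)$. It is shown there that, for a suitable constant $D$, the set $S$ is a $(k+O(\Delta),\,k-O(\Delta))$-cluster.

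Let $w$ be the core of $S$ constructed in Section~\ref{s:main}. As $c\in S$, we have $\C(w\cnd c)=O(\Delta)$ and $\C(c\cnd w)\le k+O(\Delta)$. We now use the chain rule $\C(x,y)=\C(x)+\C(y\cnd x)+O(\log\C(x,y))$, see \cite{suv}. For every $c'\in S$ it gives
\[
\C(c'\cnd a)\le\C(c\cnd a)+O(\Delta)\le k+O(\Delta),
\]
so $\C(w\cnd a)=O(\Delta)$ by \eqref{eq:outside}. The same argument applies to $b$. Since $w$ is simple given $a$, we also have $k\le\C(c\cnd w)+O(\Delta)$. Hence
\[
\C(w)=\C(c)+\C(w\cnd c)-\C(c\cnd w)+O(\Delta)=\C(c)-k+O(\Delta).
\]
Finally, $\C(c)-k=\I(a:b:c)+\I(a:c\cnd b)+\I(b:c\cnd a)+O(\log\C(a,b,c))$ by the chain rule, and this equals $\I(a:b:c)+O(\Delta)$.
\end{proof}

\section{Discussion}

The bounds \eqref{eq:sharp} have no logarithmic terms. They give the stronger Theorem~$1'$ of \cite{rom-clusters}, which was suggested by a referee of that paper. We have not optimized the coefficient of $d$. The earlier proof, with its constants traced, gives $3$ instead of our $6$ in the bound for $\C(z\cnd x)$.

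Accepting a set when half of it is new is a standard device in covering arguments. What matters here is that we apply it to $T\times T$ and not to $T$. To see the difference, consider an abstract example: an $s\times s$ grid with large $s$, where two points are close if they share a row or a column. If we painted points, and the rows came first, then a column would be completely painted and no color would occur in it twice. When we paint pairs, the rows touch only the diagonal of a column's square, and the column gets its own color.

The second half of the lemma is a counting analogue of a standard inequality for Shannon entropy: $H(W)\le H(W\cnd Y)+H(W\cnd Y')$ for independent $Y$ and $Y'$. Either component of a random pair from $S\times S$ leaves few options for the color of the pair, and so some color must have large probability.

The core that we construct need not belong to the cluster. Epstein \cite{epstein} proved that a dense cluster contains an element that is simple given each of the others, provided that the cluster has little mutual information with the halting sequence. He also observed that the set of random strings of a given length has no such element. Theorem~\ref{th:main} needs no hypothesis of this kind.

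\begin{thebibliography}{9}

\bibitem{bennett}
C.~H. Bennett, P.~G\'acs, M.~Li, P.~M.~B. Vit\'anyi, and W.~H. Zurek.
Information distance.
\emph{IEEE Transactions on Information Theory}, 44(4):1407--1423, 1998.

\bibitem{cilibrasi}
R.~Cilibrasi and P.~M.~B. Vit\'anyi.
Clustering by compression.
\emph{IEEE Transactions on Information Theory}, 51(4):1523--1545, 2005.

\bibitem{gacs-korner}
P.~G\'acs and J.~K\"orner.
Common information is far less than mutual information.
\emph{Problems of Control and Information Theory}, 2(2):149--162, 1973.

\bibitem{rom-ccc}
A.~Romashchenko.
Extracting the mutual information for a triple of binary strings.
In \emph{Proc.\ 18th IEEE Conference on Computational Complexity}, pages 221--229, 2003.

\bibitem{rom-ppi}
A.~Romashchenko.
A criterion for extractability of mutual information for a triple of strings.
\emph{Problems of Information Transmission}, 39(1):148--157, 2003.

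\bibitem{muchnik-rom}
An.~Muchnik and A.~Romashchenko.
Stability of properties of Kolmogorov complexity under relativization.
\emph{Problems of Information Transmission}, 46(1):38--61, 2010.

\bibitem{rom-clusters}
A.~Romashchenko.
Clustering with respect to the information distance.
\emph{Theoretical Computer Science}, 929:164--171, 2022. arXiv:2110.01346.

\bibitem{suv}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
American Mathematical Society, 2017.

\bibitem{epstein}
S.~Epstein.
On the conditional complexity of sets of strings.
arXiv:1907.01018, 2019.

\end{thebibliography}

\end{document}
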